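# The Exact Cost of Unknown Group Memberships in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how precisely group-specific slopes can be estimated in linear panels with fixed effects, latent groups and martingale-difference errors, for every relative size of $N$ and $T$. We obtain the local asymptotic minimax risk around Gaussian errors, including its constant. The 'oracle' property is attainable if and only if $\log N=o(T)$. With general predetermined regressors, efficiency falls linearly in $(\log N)/T$, and $\sqrt{NT}$-consistency becomes impossible at an explicit threshold. In the first-order autoregression, a composite error that is valid in several groups at once preserves the $\sqrt{NT}$ rate, even for fixed $T$ and spatially dependent errors. Efficiency in long panels then falls to a positive floor, a squared Blaschke product of the autoregressive roots. The bounds are attained by instrumental-variable estimators that exclude rival groups sequentially and need no bias correction.

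# 1 Introduction

Chu (2017) seeks an estimator of grouped dynamic panels with two properties. It should be asymptotically unbiased even when $N\gg T$, and ignorance of the memberships should not affect its limit law. His device is a composite error, a single residual that pools all groups. His Assumption 3(c) lets $N$ grow only polynomially in $T$. This paper establishes how far the two goals can be met by any method. It also shows that a different kind of composite error is what efficiency requires in an autoregression.

Consider

$$y_{i,t}=\mu_i+\beta_{g_i}^\top x_{i,t}+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1.1}$$

where $g_i\in\{1,\dots,G\}$ is unobserved and $x_{i,t}$ is predetermined. Let $\sigma^2$ be the error variance and $\Sigma_g$ the within-unit variance of the regressors in group $g$. Put

$$\lambda=\lim\frac{\log N}{T},\qquad \kappa_{gh}=\frac{(\beta_g-\beta_h)^\top\Sigma_g(\beta_g-\beta_h)}{\sigma^2},\qquad S(r,\lambda)=\{h\ne g:\ r\kappa_{gh}<\lambda\}.$$

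We prove that the minimax asymptotic variance for $\beta_g$ is the known-membership variance divided by

$$e_g(\lambda)=\int_0^1\prod_{h\in S(r,\lambda)}b_{gh}\,dr.\tag{1.2}$$

If the regressors are only known to be predetermined, then $b_{gh}=0$, so that $e_g(\lambda)=(1-\lambda/\min_{h\neq g}\kappa_{gh})_+$. If $x_{i,t}=y_{i,t-1}$ and $\beta_h=\rho_h$, then

$$b_{gh}=\left(\frac{\rho_g-\rho_h}{1-\rho_g\rho_h}\right)^2.\tag{1.3}$$

**Heuristics**

Treating a unit of group $h$ as a member of group $g$ creates bias. The bias is negligible if such mistakes have probability below about $N^{-1/2}$. Log-likelihood evidence against $h$ accumulates at the rate $\kappa_{gh}/2$, so excluding $h$ takes $(\log N)/\kappa_{gh}$ periods. Later observations cannot safely be used to select earlier ones, because they respond to the earlier errors.

Until $h$ is excluded, one needs moment conditions that hold in both groups. Unrestricted feedback leaves no useful ones. In an autoregression they come from the product of the groups' lag polynomials, which is the autoregressive polynomial of a cross-sectional sum of the series. Each factor in the product multiplies the information by $b_{gh}$. The fixed effect acts as one more group with root one, for which (1.3) equals one.

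**Relation to the Existing Works**

Bonhomme and Manresa (2015), Su, Shi, and Phillips (2016) and Chu (2017) give oracle results when $N$ is polynomial in $T$. Much shorter panels are allowed, in other grouped models, by Hahn and Moon (2010), Dzemski and Okui (2021) and Chetverikov and Manresa (2022). These are sufficient conditions for particular estimators. We know of no earlier necessary condition for the oracle property in (1.1), and no formula for the loss when it fails.

For fixed $T$, Chamberlain (2022) and Lee (2026) show that feedback can destroy identification in random-coefficient models. Our lower bound moves probability between groups without changing the observed law, and is related to their arguments. Bonhomme, Dano, and Graham (2025) give fixed-$T$ efficiency bounds under feedback when the outcome density is parametric.

Several ingredients are borrowed. The product filter is classical in aggregation (Granger and Morris, 1976). Identity (4.1) below underlies the moment estimators of Robinson (1978) and Pesaran and Yang (2024), and Theorem 2 combines it with Prony's method. Optimal instruments for moving-average errors are studied by Hansen (1985). Forward and backward demeaning follow Arellano and Bover (1995) and Hayakawa (2009). Sequential exclusion comes from the bandit literature (Even-Dar, Mannor, and Mansour, 2006), and rounding a pilot estimator is Le Cam's device.

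**Contributions**

The main contribution is Theorem 4, which establishes (1.2). It has two new parts. The first is a lower bound for all estimators, built from martingales that disguise a change in one group's slope as a small change in the other groups' distributions. The second is a pair of estimators that meet this bound.

**Outline**

Sections 2 and 3 give notation and assumptions. Section 4 defines the estimators, Section 5 states the results, and Section 6 concludes. All proofs are in the Supplemental Material.

# 2 Notations

Limits are taken as $N\to\infty$ with $T=T_N$. The target group $g$ is fixed, and the other groups are called rivals. $C$ and $c_0$ are positive constants that may change between lines. $Z$ is standard normal, $\delta_y$ is a point mass, and $F$ is the forward shift in time. Empty products equal one. $H^2$ is the space of power series $a(z)=\sum_{j\ge0}a_jz^j$ with $\|a\|^2=\sum_ja_j^2<\infty$. Estimators are set to zero when undefined.

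# 3 Model and Assumptions

Fix $G\ge2$, distinct vectors $\beta_h^\circ\in\mathbb R^d$, positive definite matrices $\Sigma_h$, shares $\pi_h>0$ summing to one, and $0<\sigma\le\bar\sigma$. The quantities $\kappa_{gh}$ and $b_{gh}$ are evaluated at these values.

Except in Theorem 2, $T\to\infty$ and $(\log N)/T\to\lambda\in[0,\infty]$. Fix also a sequence $\eta_N\to0$ with $\eta_N\ge T^{-1/2}$ and a sufficiently large constant $C_0$.

Each unit has an unobserved regressor level $\alpha_i$, and we write $u_{i,t}=x_{i,t}-\alpha_i$. Both $\alpha_i$ and $\mu_i$ are unrestricted. Let $\mathcal F_{i,t}$ be generated by $g_i,\mu_i,\alpha_i$, the outcomes up to date $t$, and the regressors up to date $t+1$.

**Assumption 1** *The units are independent. For every $h$, $\|\beta_h-\beta_h^\circ\|\le\eta_N$ and $|N^{-1}\sum_iP(g_i=h)-\pi_h|\le\eta_N$.*

**Assumption 2** *With $\bar\sigma_N^2=(1+\eta_N)\bar\sigma^2$,*

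$$E[e^{s\epsilon_{i,t}}\mid\mathcal F_{i,t-1}]\le e^{\bar\sigma_N^2s^2/2}\ \text{ for all real }s,\qquad E\big|E[\epsilon_{i,t}^2\mid\mathcal F_{i,t-1}]-\sigma^2\big|\le\eta_N.$$

**Assumption 3** *$Ee^{\|u_{i,t}\|}\le C_0$, and for every interval $I$ of dates,*

$$E\Big\|\frac1{|I|}\sum_{t\in I}u_{i,t}\Big\|+E\Big\|\frac1{|I|}\sum_{t\in I}u_{i,t}u_{i,t}^\top-\Sigma_{g_i}\Big\|\le C_0\big(|I|^{-1/2}+\eta_N\big).$$

Assumption 2 makes the errors martingale differences. With $\bar\sigma=\sigma$ it covers homoskedastic Gaussian errors and small departures from them. Assumption 3 covers stable distributed-lag and error-correction models with stationary, weakly dependent covariates.

Let $\mathcal P_N$ be the class of laws satisfying (1.1) and Assumptions 1–3. Let $\mathcal P_N^{AR}$ be the subclass in which

$$x_{i,t}=y_{i,t-1},\quad\beta_h=\rho_h,\quad|\rho_h^\circ|<1,\quad\alpha_i=\frac{\mu_i}{1-\rho_{g_i}},\quad\Sigma_h=\frac{\sigma^2}{1-\rho_h^{\circ2}}.$$

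In this subclass $u_{t+1}=\rho u_t+\epsilon_t$ for each unit. Assumption 3 then follows from Assumptions 1 and 2 and a bound on $Ee^{|u_{i,1}|}$. To see this, sum over $I$ the recursion and the identity

$$(1-\rho^2)u_t^2=\epsilon_t^2+2\rho u_t\epsilon_t+u_t^2-u_{t+1}^2.\tag{3.1}$$

Theorem 2 uses only the following weaker assumption, under which $T$ may be fixed.

**Assumption 4** *The model is the autoregression above, the $\rho_h$ converge to distinct limits in $(-1,1)$, and $n=T-2G\ge1$. Moreover:*

**(a)** *$E[\epsilon_{i,t}\mid\mathcal F_{i,t-1}]=0$ and $E\epsilon_{i,t}^8+Eu_{i,1}^8\le C$.*

**(b)** *There is a graph of bounded degree on the units such that disjoint sets of units with no edge between them are independent.*

**(c)** *$(Nn)^{-1}\sum_i\sum_{t=1}^nE[\mathbf 1(g_i=h)\Delta y_{i,t}\Delta y_{i,t+1}]\to w_h\ne0$ for every $h$.*

Write $i\sim j$ if $i=j$ or the two units are adjacent. The expectation in (c) equals $(\rho_h-1)E[\mathbf 1(g_i=h)(u_{i,t+1}^2-\rho_hu_{i,t}^2)]$. Hence Assumption 4 holds along any sequence in $\mathcal P_N^{AR}$, with

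$$w_h=-\pi_h\sigma^2(1-\rho_h^\circ)/(1+\rho_h^\circ).\tag{3.2}$$

# 4 Estimation with Known/Unknown Group Memberships

**Composite errors.** In the autoregression, $E[\Delta y_{i,t+1+k}\mid\mathcal F_{i,t}]=(\rho_{g_i}-1)\rho_{g_i}^ku_{i,t+1}$. Thus, for any polynomial $P$ with bounded $\mathcal F_{i,t}$-measurable coefficients,

$$E[P(F)\Delta y_{i,t+1}\mid\mathcal F_{i,t}]=(\rho_{g_i}-1)P(\rho_{g_i})u_{i,t+1}.\tag{4.1}$$

If $P$ vanishes at the roots of several groups, then $P(F)\Delta y_{i,t+1}$ is unpredictable in each of them. We call it a composite error.

The simplest estimator uses all the groups at once. Put

$$\widehat m_k=\frac1{Nn}\sum_i\sum_{t=1}^n\Delta y_{i,t}\Delta y_{i,t+1+k},\qquad 0\le k\le2G-1.$$

Solve $\sum_{j=0}^G\widetilde a_j\widehat m_{k+j}=0$ for $0\le k<G$, with $\widetilde a_G=1$. Let $\widetilde\rho_1,\dots,\widetilde\rho_G$ be the roots of $\sum_j\widetilde a_jz^j$, and let $\widetilde w$ solve $\widehat m_k=\sum_h\widetilde w_h\widetilde\rho_h^{\,k}$.

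**Pilot estimates.** In the autoregression the pilot is $\widetilde\rho$. In the general model, compute each unit's least-squares slope, with an intercept. Take as pilots the centres of $G$ balls of radius $T^{-1/3}$ that together cover as many of these slopes as possible. In both cases, round the pilots to a grid of mesh $T^{-1/4}/\sqrt d$ and call the results $\check\beta_h$. Estimates are labelled by proximity to the $\beta_h^\circ$, which are used for nothing else.

**Sequential exclusion.** Let $\widetilde x_{i,s}=(1,(x_{i,s}-x_{i,1})^\top)^\top$ and $\Gamma_{i,t}=\mathbb I+\sum_{s\le t}\widetilde x_{i,s}\widetilde x_{i,s}^\top$. Define

$$J_{i,t}(\beta)=\min_{m\in\mathbb R}\Big\|\Gamma_{i,t}^{-1/2}\sum_{s\le t}\widetilde x_{i,s}(y_{i,s}-m-\beta^\top x_{i,s})\Big\|^2,\qquad\gamma_N=\log(NT)+\sqrt{\log(NT)}.$$

The rivals not excluded for unit $i$ at date $t$ are

$$S_{i,t}=\Big\{h\ne g:\ \min_{\|\beta-\check\beta_h\|\le T^{-1/4}}J_{i,t}(\beta)\le\bar\sigma_N^2(\gamma_N+\log\det\Gamma_{i,t})\Big\}.$$

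Let $\chi_{i,t}$ indicate that $J_{i,t}(\check\beta_g)<J_{i,t}(\check\beta_h)$ for all $h\ne g$. If memberships are known, set $\chi_{i,t}=\mathbf 1(g_i=g)$ and $S_{i,t}=\emptyset$ instead.

**Predetermined regressors.** Let $M=\lfloor\sqrt T\rfloor$. For $M<t\le T-M$, put

$$\zeta_{i,t}=\chi_{i,t-1}\mathbf 1(S_{i,t-1}=\emptyset)\Big(x_{i,t}-\frac1M\sum_{j=1}^Mx_{i,t-j}\Big),\qquad x_{i,t}^+=x_{i,t}-\frac1M\sum_{j=1}^Mx_{i,t+j}.$$

Set $\zeta_{i,t}=0$ at other dates, and define $y^+$ and $\epsilon^+$ like $x^+$. The estimator is

$$\widehat\beta_g=\Big(\sum_{i,t}\zeta_{i,t}x_{i,t}^{+\top}\Big)^{-1}\sum_{i,t}\zeta_{i,t}y_{i,t}^+.\tag{4.2}$$

**Autoregression.** Fix an integer $K$. For a set $S$ of rivals, put $A_S(z;\rho)=\prod_{h\in S}(z-\rho_h)$. Let $Q_S(z;\rho)$ be the polynomial of degree at most $K$ for which

$$a_S(z)=\frac{(1-z)^2Q_S(z;\rho)A_S(z;\rho)}{1-\rho_gz}$$

is closest in $H^2$ to $1/(1-\rho_gz)$. This is a linear least-squares problem, and its solution is continuous in $\rho$. With $U_{i,t}=Q_{S_{i,t}}(\cdot;\check\rho)A_{S_{i,t}}(\cdot;\widetilde\rho)$, the estimator is

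$$\widehat\rho_g=\frac{\sum_{i,t}\chi_{i,t}\,\Delta y_{i,t}\,U_{i,t}(F)\Delta y_{i,t+2}}{\sum_{i,t}\chi_{i,t}\,\Delta y_{i,t}\,U_{i,t}(F)\Delta y_{i,t+1}},\tag{4.3}$$

where $1\le t\le T-K-G-1$. With $U=\chi=1$ this is the estimator of Anderson and Hsiao (1981).

# 5 Asymptotic Theory

Fix $c\ne0$ and a bounded, continuous, even loss $\ell$ that is nondecreasing on $[0,\infty)$. For $\mathcal P=\mathcal P_N$ or $\mathcal P_N^{AR}$, define

$$\mathrm{Risk}_N=\inf_{\widehat\tau}\sup_{P\in\mathcal P}E_P\,\ell\big(\sqrt{NT}(\widehat\tau-c^\top\beta_g)\big).$$

The infimum is over all estimators. Put

$$V=\sigma^2c^\top\Sigma_g^{-1}c/\pi_g,\qquad\mathcal R(e)=E\,\ell\big(Z\sqrt{V/e}\big),\qquad\mathcal R(0)=\sup\ell.$$

In (1.2), take $b_{gh}=0$ for $\mathcal P_N$ and (1.3) for $\mathcal P_N^{AR}$. Let $\bar\lambda=\lambda\bar\sigma^2/\sigma^2$.

## 5.1 Known Group Membership

**Theorem 1 (Oracle Benchmark)** *If the $g_i$ are observed, then $\mathrm{Risk}_N\to\mathcal R(1)$ in both classes, for every $\lambda$.*

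## 5.2 Unknown Group Membership

Define

$$P_g(z)=(z-\rho_g)\prod_{h\ne g}\Big(\frac{z-\rho_h}{\rho_g-\rho_h}\Big)^2,\qquad\psi_i=\frac1{w_g\sqrt n}\sum_{t=1}^n\Delta y_{i,t}\,P_g(F)\Delta y_{i,t+1}.$$

Let $\widehat\psi_i$ be $\psi_i$ evaluated at $(\widetilde w,\widetilde\rho)$, and put $\widehat v=N^{-1}\sum_{i\sim j}\widehat\psi_i\widehat\psi_j$.

**Theorem 2 (Any Panel Length)** *Under Assumption 4, $\widetilde\rho-\rho=O_p((Nn)^{-1/2})$. If in addition $\liminf N^{-1}\mathrm{Var}(\sum_i\psi_i)>0$, then*

$$\sqrt{Nn/\widehat v}\,(\widetilde\rho_g-\rho_g)\xrightarrow{d}N(0,1).$$

**Theorem 3 (Asymptotic Normality)**

**(a)** *Along any sequence in $\mathcal P_N$, if $e_g(\bar\lambda)>0$, then*

$$\sqrt{NT}(\widehat\beta_g-\beta_g)\xrightarrow{d}N\Big(0,\frac{\sigma^2\Sigma_g^{-1}}{\pi_ge_g(\bar\lambda)}\Big).$$

**(b)** *Along any sequence in $\mathcal P_N^{AR}$, $\sqrt{NT}(\widehat\rho_g-\rho_g)\xrightarrow{d}N(0,V_K)$. The variance $V_K$ does not depend on the sequence, and*

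$$\lim_{K\to\infty}V_K=\frac{1-\rho_g^{\circ2}}{\pi_ge_g(\bar\lambda)}.$$

**Theorem 4 (Exact Minimax Risk)** *In both classes, for every $\lambda\in[0,\infty]$,*

$$\mathcal R(e_g(\lambda))\le\liminf\mathrm{Risk}_N\le\limsup\mathrm{Risk}_N\le\mathcal R(e_g(\bar\lambda)).$$

*In particular, $\mathrm{Risk}_N\to\mathcal R(e_g(\lambda))$ if $\bar\sigma=\sigma$ or $\lambda\in\{0,\infty\}$.*

Since $e_g(\lambda)<1$ for every $\lambda>0$, the following is immediate.

**Corollary 1**

**(a)** *In both classes, for any $\bar\sigma\ge\sigma$ and any nonconstant loss, $\mathrm{Risk}_N$ converges to the oracle risk if and only if $\log N=o(T)$.*

**(b)** *If $\bar\sigma=\sigma$, a uniformly $\sqrt{NT}$-consistent estimator of $c^\top\beta_g$ over $\mathcal P_N$ exists if and only if $\lambda<\min_{h\neq g}\kappa_{gh}$.*

**(c)** *In the autoregression, if $\lambda\ge\max_{h\ne g}\kappa_{gh}$, the minimax asymptotic variance for $\rho_g$ is*

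$$\frac{1-\rho_g^{\circ2}}{\pi_g}\prod_{h\ne g}\Big(\frac{1-\rho_g^\circ\rho_h^\circ}{\rho_g^\circ-\rho_h^\circ}\Big)^2.$$

**Remark 5.1** Take two groups with roots $0.5$ and $0.8$, so that $\kappa_{12}=0.12$ and $b_{12}=1/4$. At $N=1000$, formula (1.2) gives efficiencies of $0.25$, $0.57$ and $0.78$ for the first group at $T=50$, $100$ and $200$. These numbers evaluate the limit formula and are not simulation results.

**Remark 5.2** The least favourable laws are close to textbook Gaussian models. In $\mathcal P_N$, the conditional error densities are within a factor $1+O(e^{-c_0T})$ of the normal density, and the regressors of a vanishing fraction of units stop varying. In $\mathcal P_N^{AR}$, a vanishing fraction of units come to rest at or near equilibrium. This degeneracy is not needed when $\log N\ge T\log^4T$: the lower bound then holds even if every conditional variance is $\sigma^2+o(1)$ uniformly. See the end of Section A.3.

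# 6 Conclusion

Not knowing the groups costs the information in the first $(\log N)/\min_{h\ne g}\kappa_{gh}$ periods of each unit when regressors are merely predetermined. In an autoregression, composite errors recover an explicit part of that information, and no method recovers more.

The lower bounds use the freedom that predeterminedness and the martingale-difference condition leave in the conditional laws. They make no claim about models in which the errors are known to be serially independent and all other covariates strictly exogenous. The exact constant for integrated covariates, for spatially dependent units, and for $\bar\sigma>\sigma$ at intermediate $\lambda$ is not determined here.

---

# Supplemental Material

# A Mathematical Proofs

Lemmas 2–4 are proved in Section A.4. Facts (K1)–(K4) are stated in Section A.5.

## A.1 Proof of Theorem 2

By Assumption 4(a), $u_{i,t}$ and $\Delta y_{i,t}$ have bounded eighth moments. Put

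$$\bar w_h=(Nn)^{-1}\sum_i\sum_{t\le n}\mathbf 1(g_i=h)(\rho_h-1)\Delta y_{i,t}u_{i,t+1}.$$

Its mean tends to $w_h$ by (4.1), and its variance is $O(1/N)$. By (4.1), Lemma 2 and the bounded degree,

$$\widehat m_k=\sum_h\bar w_h\rho_h^k+O_p((Nn)^{-1/2}).$$

Consider the map $(w,\rho)\mapsto(\sum_hw_h\rho_h^k)_{k<2G}$. Its Jacobian is a confluent Vandermonde matrix with columns rescaled by nonzero numbers, so it is nonsingular at the limit point. By the inverse function theorem, with probability tending to one, $\widehat m$ has a preimage within $O_p((Nn)^{-1/2})$ of $(\bar w,\rho)$.

The matrix $(\widehat m_{j+k})_{j,k<G}$ then factors into two Vandermonde matrices and a nonsingular diagonal matrix. The linear system defining $\widetilde a$ therefore has a unique solution, and the preimage is $(\widetilde w,\widetilde\rho)$. This proves the rate.

The polynomial $P_g=\sum_kp_kz^k$ has degree $2G-1$, double zeros at the rival roots, and a simple zero with slope one at $\rho_g$. Hence

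$$\sum_kp_k\widehat m_k=\sum_h\widetilde w_hP_g(\widetilde\rho_h)=\widetilde w_g(\widetilde\rho_g-\rho_g)+O_p((Nn)^{-1}).$$

It follows that $\sqrt{Nn}(\widetilde\rho_g-\rho_g)=N^{-1/2}\sum_i\psi_i+o_p(1)$. By (4.1) and Lemma 2, $E\psi_i=0$ and $E\psi_i^4\le C$. Asymptotic normality follows from (K2).

Chebyshev's inequality gives $N^{-1}\sum_{i\sim j}\psi_i\psi_j=N^{-1}\mathrm{Var}(\sum_i\psi_i)+o_p(1)$. Finally,

$$|\widehat\psi_i-\psi_i|\le o_p(1)|\psi_i|+O_p(N^{-1/2})\,n^{-1}\sum_{t\le n}\sum_{k<2G}|\Delta y_{i,t}\Delta y_{i,t+1+k}|,$$

where the $o_p$ and $O_p$ factors do not depend on $i$. Thus $N^{-1}\sum_i(\widehat\psi_i-\psi_i)^2=o_p(1)$, and $\widehat v$ is consistent. ∎

## A.2 Proof of Theorem 3

We first remove the randomness of the pilot. By Assumptions 2 and 3, each unit's least-squares slope has error $O_p(T^{-1/2})$, uniformly in $i$. The balls of radius $T^{-1/3}$ centred at the true slopes therefore cover a fraction $1-o_p(1)$ of the estimates, and so do the optimal balls. Each true ball holds a positive fraction of the estimates, so it meets an optimal ball. The pilot error is thus at most $2T^{-1/3}$ with probability tending to one. In the autoregression, Theorem 2 gives a smaller error.

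Hence, with probability tending to one, $\check\beta$ is one of a bounded number of grid points satisfying $\max_h\|\check\beta_h-\beta_h\|\le T^{-1/4}$. The leading terms below do not depend on which point it is. We may therefore treat $\check\beta$ as a deterministic sequence with this property. Then $\chi_{i,t}$ and $S_{i,t}$ are $\mathcal F_{i,t}$-measurable.

Put $S_t^\circ=S(t/T,\bar\lambda)$. Let $\mathcal E_{i,t}$ be the event that $\chi_{i,t}\ne\mathbf 1(g_i=g)$, or that $g_i=g$ and $S_{i,t}\ne S_t^\circ$.

**Lemma 1**

**(a)** *If $X\ge0$ and $Ee^{X/C}\le C$, then $E[X^2\mathbf 1(g_i\notin S_{i,t}\cup\{g\})]=o((NT)^{-1/2})$, uniformly in $i$ and $t$.*

**(b)** *$\max_iT^{-1}\sum_tP(\mathcal E_{i,t})\to0$.*

**Proof of Lemma 1.** (a) Taking $m=\mu_i$ gives $J_{i,t}(\beta_{g_i})\le\|\Gamma_{i,t}^{-1/2}\sum_s\widetilde x_{i,s}\epsilon_{i,s}\|^2$. By (K1), the event in (a) has probability at most $e^{-\gamma_N/2}$. Splitting at $X=C'\gamma_N$, with $C'$ large, bounds the expectation by $C\gamma_N^2e^{-\gamma_N/2}=o((NT)^{-1/2})$.

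(b) Fix $r\in(0,1]$ with $r\kappa_{gh}\ne\bar\lambda$ for all rivals $h$. Let $t=\lceil rT\rceil$, and take any sequence of units. By Assumptions 2 and 3, $t^{-1}\sum_s\widetilde x_{i,s}\epsilon_{i,s}=o_p(1)$ and

$$t^{-1}\Gamma_{i,t}=\Omega+o_p(1),\qquad\Omega=\begin{pmatrix}1&-u_{i,1}^\top\\-u_{i,1}&\Sigma_{g_i}+u_{i,1}u_{i,1}^\top\end{pmatrix}.$$

Both $\Omega$ and $\Omega^{-1}$ are tight. The residual in $J_{i,t}(\beta)$ is $\epsilon_{i,s}+\widetilde x_{i,s}^\top(m',(\beta_{g_i}-\beta)^\top)^\top$, where $m'$ ranges over $\mathbb R$. Minimizing over $m'$ produces the Schur complement of $\Omega$, so

$$J_{i,t}(\beta)/t=(\beta-\beta_{g_i})^\top\Sigma_{g_i}(\beta-\beta_{g_i})+o_p(1),$$

uniformly for bounded $\beta$. Also $\log\det\Gamma_{i,t}=O_p(\log T)$, so the critical value divided by $t$ tends to $\sigma^2\bar\lambda/r$. Thus $\max_iP(\mathcal E_{i,t})\to0$. Dominated convergence in $r$ completes the proof. ∎

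Write $X\approx Y$ when $\max_iT^{-1}\sum_tE\|X_{i,t}-Y_{i,t}\|^2\to0$. Because all moments are bounded, the averages in Assumption 3 also converge in $L^2$. By Lemma 1(b) and the Cauchy–Schwarz inequality, any term that has bounded fourth moments and is supported on $\mathcal E_{i,t}$ is $\approx0$.

**Proof of Theorem 3(a).** Let $\zeta_{i,t}^\circ=\mathbf 1(g_i=g)\mathbf 1(S_t^\circ=\emptyset)u_{i,t}$. Then $\zeta\approx\zeta^\circ$, and $x^+\approx u$ on the dates used. The dates with $S_t^\circ=\emptyset$ form an interval of length $Te_g(\bar\lambda)+O(1)$. Hence

$$(NT)^{-1}\sum_{i,t}\zeta_{i,t}x_{i,t}^{+\top}\xrightarrow{p}\pi_ge_g(\bar\lambda)\Sigma_g.$$

Next,

$$\zeta_{i,t}(y_{i,t}^+-x_{i,t}^{+\top}\beta_g)=\zeta_{i,t}\epsilon_{i,t}^++\zeta_{i,t}x_{i,t}^{+\top}(\beta_{g_i}-\beta_g).$$

The last term vanishes unless $g_i\notin S_{i,t-1}\cup\{g\}$. By Lemma 1(a), its sum is $o_p(\sqrt{NT})$.

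Rearranging gives $\sum_t\zeta_{i,t}\epsilon_{i,t}^+=\sum_sX_{i,s}\epsilon_{i,s}$, where $X_{i,s}=\zeta_{i,s}-M^{-1}\sum_{j=1}^M\zeta_{i,s-j}$ is $\mathcal F_{i,s-1}$-measurable. Averaging over dates is a contraction in mean square, and the moving average of $\zeta^\circ$ is $\approx0$ by Assumption 3. Thus $X\approx\zeta^\circ$.

The conditional error variances are bounded, so the normalized numerator equals $(NT)^{-1/2}\sum_{i,s}\zeta_{i,s}^\circ\epsilon_{i,s}+o_p(1)$. Its variance tends to $\sigma^2\pi_ge_g(\bar\lambda)\Sigma_g$. Lemma 2 bounds the fourth moment of each unit's contribution, and Lyapunov's theorem applies. ∎

**Proof of Theorem 3(b).** Write $\widehat\rho_g-\rho_g=\mathcal N(\widetilde\rho)/\mathcal D(\widetilde\rho)$, where $\mathcal D$ is the denominator of (4.3) divided by $NT$, and

$$\mathcal N(\varrho)=\frac1{NT}\sum_{i,t}\chi_{i,t}\,\Delta y_{i,t}\,Q_{S_{i,t}}(F;\check\rho)A_{S_{i,t}}(F;\varrho)(F-\rho_g)\Delta y_{i,t+1}.$$

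Both are polynomials in $\varrho$ with $O_p(1)$ coefficients. The *ideal version* of a summand replaces $(\chi_{i,t},S_{i,t},\check\rho)$ by $(\mathbf 1(g_i=g),S_t^\circ,\rho)$. At $\varrho=\rho$, each summand and each of its derivatives is $\approx$ its ideal version.

The ideal summands of $\nabla\mathcal N(\rho)$ retain the factor $F-\rho_g$, so they have mean zero by (4.1). Hence $\nabla\mathcal N(\rho)=o_p(1)$. Theorem 2 then gives $\mathcal N(\widetilde\rho)=\mathcal N(\rho)+o_p((NT)^{-1/2})$.

Let $X_{i,t}$ be a summand of $\mathcal N(\rho)$ minus its ideal version. By (4.1), $E[X_{i,t}\mid\mathcal F_{i,t}]$ vanishes unless $g_i\notin S_{i,t}\cup\{g\}$. It is bounded by $C(|u_{i,t}|+|u_{i,t+1}|)^2$, so its sum is $o_p(\sqrt{NT})$ by Lemma 1(a). The sum of $X_{i,t}-E[X_{i,t}\mid\mathcal F_{i,t}]$ has variance $o(NT)$, by Lemma 2 and $X\approx0$. Only the ideal numerator remains.

In group $g$, $(F-\rho_g)\Delta y_{i,t+1}=(F-1)\epsilon_{i,t+1}$. Apart from a geometrically decaying multiple of $u_{i,1}$, $\Delta y_{i,t}$ is a moving average of the errors with generating function $(1-z)/(1-\rho_gz)$. Collecting the terms in $\epsilon_{i,s}$, unit $i$'s ideal numerator is $\mathbf 1(g_i=g)\sum_s\epsilon_{i,s}Y_{i,s}$, where $Y_{i,s}$ is $\mathcal F_{i,s-1}$-measurable and has bounded moments.

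Exclude a bounded number of dates near the endpoints and near the jumps of $S_t^\circ$. At all other dates,

$$Y_{i,s}=-\sum_{j=0}^{s-2}a_j\epsilon_{i,s-1-j}+\text{a geometrically decaying multiple of }u_{i,1},$$

where $a=a_{S_s^\circ}$. By Assumption 2 and the orthogonality of martingale differences, the variance of the normalized ideal numerator tends to $\pi_g\sigma^4I_K$, where

$$I_K=\int_0^1\|a_{S(r,\bar\lambda)}\|^2dr,$$

evaluated at $\rho^\circ$. Lemma 2 and Lyapunov's theorem give asymptotic normality.

The ideal denominator has variance $O(1/N)$. Note that $a_S(\rho_g)=Q_S(\rho_g)A_S(\rho_g)(1-\rho_g)/(1+\rho_g)$. By (4.1) and the calculation leading to (3.2),

$$\mathcal D(\widetilde\rho)\xrightarrow{p}-\pi_g\sigma^2\int_0^1a_{S(r,\bar\lambda)}(\rho_g^\circ)\,dr=-\pi_g\sigma^2I_K.$$

The last equality is Lemma 3. Thus $V_K=1/(\pi_gI_K)$, and Lemma 3 gives its limit. ∎

## A.3 Proofs of Theorems 1 and 4

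Theorem 3 holds along every sequence of laws, and $\ell$ is bounded and continuous. This gives the upper bound in Theorem 4, after letting $K\to\infty$ in the autoregression. The bound is trivial when $e_g(\bar\lambda)=0$. With known memberships the same proof applies with $S_t^\circ=\emptyset$, which gives the upper bound in Theorem 1.

For the lower bounds, rescale so that $\sigma=1$. Take i.i.d. units with $\mu_i=\alpha_i=0$ and group probabilities $\pi_h$. Drop the index $i$ and the superscript $\circ$. Let

$$v=\Sigma_g^{-1}c/(c^\top\Sigma_g^{-1}c),\qquad\theta=\vartheta/\sqrt{NT},$$

with $\vartheta$ fixed. We give group $g$ the slope $\beta_g+\theta v$, which moves the target by $\theta$. In the autoregression we may take $c=v=1$.

With normal errors, observed memberships, and either i.i.d. normal regressors or $x_t=y_{t-1}$ and $y_0=1$, this is a Gaussian regression. It is locally asymptotically normal (LAN) with information $\pi_gv^\top\Sigma_gv=1/V$. By (K3), this completes the proof of Theorem 1 and of Theorem 4 for $\lambda=0$.

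Now let $\lambda>0$, and fix finite numbers $0<\lambda'<\lambda''<\lambda$. In the general model also require $\lambda'<\min_{h\neq g}\kappa_{gh}$. Put

$$L=\log T,\qquad p=e^{-L^3}.$$

The letter $B$ denotes deterministic bounds of size $e^{o(T)}$, which may change between lines. For large $N$,

$$|\theta|Be^{\lambda''T/2}\le e^{-c_0T},\qquad B=o(N).\tag{A.1}$$

A path is $(x_1,y_1,\dots,x_T,y_T,x_{T+1})$, and $\mathcal F_t$ is generated by its entries up to $x_{t+1}$. Call a path *tame up to $t$* if $\|x_s\|\le L$ for $s\le t+1$, and $|y_s|\le CL$ whenever $s\le t$ and $x_s\ne0$.

Steps 1 and 2 construct a path law $R$ for group $g$, path laws $H_h$ for the rivals, and processes $q_{h,t}$, with the following properties.

**(P1)** Given $\mathcal F_{t-1}$, $y_t$ has law $k_g(x_t,\cdot)$ under $R$ and $k_h(x_t,\cdot)$ under $H_h$. Each kernel $k_h(x,\cdot)$ has mean $\beta_h^\top x$ and consists of a component $\omega(x)N(m_h(x),1)$ and at most two atoms. Moreover $\omega(x)\ge p$ for $x\ne0$.

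**(P2)** $q_h$ is an $R$-martingale with $q_{h,0}=0$ and $|q_{h,t}|\le B$, and

$$E_R[q_{h,t}(y_t-\beta_h^\top x_t)\mid\mathcal F_{t-1}]=0.$$

**(P3)** If $q_{h,t}\ne0$, the path is tame up to $t$.

**(P4)** As measures, $|q_{h,T}|R\le Be^{\lambda''T/2}H_h$.

**(P5)** With $\phi_t=v^\top x_t-\sum_{h\ne g}q_{h,t-1}(\beta_g-\beta_h)^\top x_t$ and the convention $0/0=0$,

$$T^{-1}\sum_tE_R[\phi_t^2/\omega(x_t)]\to v^\top\Sigma_gv\;e_g(\lambda').$$

In both constructions, write $\Lambda_{h,t}=\prod_{s\le t}\{dk_g(x_s,\cdot)/dk_h(x_s,\cdot)\}(y_s)$.

**Step 1: Predetermined regressors.**

Let $k_h(x,\cdot)=N(\beta_h^\top x,1)$. Under $R$, draw $x_1\sim N(0,\Sigma_g)$. If $x_t=0$, set $x_{t+1}=0$. Otherwise, independently of the past and of $y_t$, let $x_{t+1}$ be zero with probability $p$ and $N(0,\Sigma_g)$ with probability $1-p$.

Under $H_h$, the regressor sequence is generated in this same way with probability $p$, and is i.i.d. $N(0,\Sigma_h)$ otherwise. Then (P1) holds, and $R\le p^{-1}\Lambda_{h,T}H_h$.

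Fix a rival $h$ minimizing $\kappa_{gh}$, and set $q=0$ for the other rivals. Write $\Delta=\beta_g-\beta_h$, $\xi_t=y_t-\beta_g^\top x_t$ and $t_0=\lfloor\lambda'T/\kappa_{gh}\rfloor<T$. For $t\le t_0$, let $\mathcal G_t$ be the event that

- $\|x_s\|\le L$ and $|\Delta^\top x_s|\ge p$ for all $s\le t+1$;
- $|y_s|\le L$ and $\Lambda_{h,s}\le e^{\lambda''T/2}$ for all $s\le t$.

For $t>t_0$, let $\mathcal G_t$ be empty. Starting from $q_0=0$, define

$$q_t=\begin{cases}\mathbf 1(\mathcal G_t)\,v^\top x_{t+1}/\Delta^\top x_{t+1}&\text{if }x_{t+1}\ne0,\\(A_t+A_t'\xi_t)\mathbf 1(|\xi_t|\le1)&\text{if }x_t\ne0\text{ and }x_{t+1}=0,\\q_{t-1}&\text{if }x_t=0.\end{cases}$$

Choose the $\mathcal F_{t-1}$-measurable numbers $A_t$ and $A_t'$ so that

$$E_R[q_t\mid\mathcal F_{t-1}]=q_{t-1},\qquad E_R[q_t\xi_t\mid\mathcal F_{t-1}]=-q_{t-1}\Delta^\top x_t.$$

By the symmetry of $\xi_t$, this system is diagonal, with coefficients of order $p$. Its solution is $O(L^2/p^2)$ and vanishes off $\mathcal G_{t-1}$. When $x_t=0$, both equations hold automatically. This proves (P2) and (P3).

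If $q_T\ne0$, the regressors became zero at some date $t+1$, with $\mathcal G_{t-1}$ holding and $|\xi_t|\le1$. Then $\Lambda_{h,T}=\Lambda_{h,t}\le e^{\lambda''T/2+CL^2}$, which gives (P4).

Until the regressors vanish, $\log\Lambda_{h,t}$ is a random walk with drift $\kappa_{gh}/2$. Its maximum up to $t_0$ is at most $\lambda'T/2+o_p(T)$. The other conditions in $\mathcal G_{t_0}$ fail with probability $O(Te^{-c_0L^2})$. Thus $R(\mathcal G_{t_0})\to1$. Since $\phi_t=(1-\mathbf 1(\mathcal G_{t-1}))v^\top x_t$ for $t\ge2$, (P5) follows.

**Step 2: Autoregression.**

Here $x_{t+1}=y_t$ and $y_0=1$. For every $h$, including $g$, define

$$k_h(y,\cdot)=\begin{cases}\delta_0&\text{if }y=0,\\p\,\delta_0+\varpi(y)\,\delta_{p^2}+\omega(y)N(m_h(y),1)&\text{if }0<|y|\le L,\\N(\rho_hy,1)&\text{if }|y|>L.\end{cases}$$

In the middle line, $\varpi(y)=p$ except that $\varpi(p^2)=1-2p$. Also $\omega=1-p-\varpi$ and

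$$m_h(y)=\{\rho_hy-p^2\varpi(y)\}/\omega(y)=\rho_hy+O(pL).$$

Let $R$ and $H_h$ be the Markov laws with kernels $k_g$ and $k_h$. Then (P1) holds and $dR/dH_h=\Lambda_{h,T}$. The atoms have the same masses in every group, so they do not change $\Lambda_h$.

Let $\mathcal A=\{y:p\le|y|\le L\}$. For $y\in\mathcal A$, $\nu(y):=k_g(y,\mathcal A)\ge1-e^{-c_0L^2}$, because $|\rho_g|<1$. When $y_t\in\mathcal A$, put

$$\zeta_{t+1}=\mathbf 1(y_{t+1}\in\mathcal A)\big(y_{t+1}-E_R[y_{t+1}\mid y_t,\ y_{t+1}\in\mathcal A]\big).$$

Let the numbers $f_{h,t}$ minimize $\sum_{j\ge0}(\rho_g^j-\sum_hf_{h,t}\rho_h^j)^2$ subject to $f_{h,t}=0$ for $h\notin S(t/T,\lambda')$. They take finitely many values. By (K4), the minimum equals

$$(1-\rho_g^2)^{-1}\prod_{h\in S(t/T,\lambda')}b_{gh}.\tag{A.2}$$

Fix a rival $h$. Let $\tau=\tau_h$ be the first date at which $y_t\notin\mathcal A$ or $\Lambda_{h,t}>e^{\lambda''T/2}$, and let $K_T=\lceil L^4\rceil$. Define $W=W_h$ by $W_0=0$ and

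$$W_{t+1}=\begin{cases}\rho_hW_t\,\mathbf 1(y_{t+1}\in\mathcal A)/\nu(y_t)+f_{h,t+1}\mathbf 1(t<\tau)\zeta_{t+1}&\text{if }t<\tau+K_T,\\\rho_hW_t\,\mathbf 1(y_{t+1}=p^2)/\varpi(y_t)&\text{if }t\ge\tau+K_T.\end{cases}$$

A term with a zero factor is zero. By induction, $W_t\ne0$ implies that $y_s\in\mathcal A$ for $s\le\min(t,\tau+K_T)$ and that $y_s=p^2$ for $\tau+K_T<s\le t$. The recursion is therefore well defined, and

$$E_R[W_{t+1}\mid\mathcal F_t]=\rho_hW_t.\tag{A.3}$$

Choose $\bar\rho<1$ larger than every $|\rho_h|$. For large $T$,

$$|W_t|\le CL\bar\rho^{(t-\tau)_+}\ \ (t\le\tau+K_T),\qquad|W_t|\le CL\bar\rho^{K_T}/p\le p^2\ \ (t>\tau+K_T).\tag{A.4}$$

When $y_t\ne0$, set $q_t=W_t/\{(\rho_g-\rho_h)y_t\}$. If the path first reaches zero at date $t+1$, set

$$q_{t+1}=p^{-1}\big(q_t-E_R[q_{t+1}\mathbf 1(y_{t+1}\ne0)\mid\mathcal F_t]\big),\tag{A.5}$$

and keep $q$ constant afterwards. Then $q$ is a martingale, $|q_t|\le CL/p^2$, and $(\rho_g-\rho_h)q_ty_t=W_t$ at every date. With (A.3), this gives (P2).

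The value (A.5) is nonzero only if $W_t\ne0$ or $t<\tau$. Consequently, if $q_t\ne0$, every draw from a normal component up to date $t$ lies in $\mathcal A$ and occurs by date $\tau+K_T$. This proves (P3). Each such draw changes $\log\Lambda_h$ by at most $CL^2$. On $\{q_T\ne0\}$ we therefore have $\Lambda_{h,T}\le e^{\lambda''T/2+CL^2(K_T+1)}$, which proves (P4).

For (P5), note that $\phi_{t+1}=y_t-\sum_hW_{h,t}$. Generate the normal draws under $R$ from i.i.d. standard normal variables $\xi_t$, and let $y_t^*=\rho_gy_{t-1}^*+\xi_t$ with $y_0^*=1$.

The path stays in $\mathcal A$ with probability at least $1-Te^{-c_0L^2}$. On that event, $y_t-y_t^*$, $\zeta_t-\xi_t$ and $1-\nu(y_t)$ are uniformly $O(T^{-2})$, and

$$\log\Lambda_{h,t}=\sum_{s\le t}\Big\{(\rho_g-\rho_h)y_{s-1}^*\xi_s+\tfrac12(\rho_g-\rho_h)^2y_{s-1}^{*2}\Big\}+o(1).$$

By (3.1) and Doob's inequality, the maximal deviation of this sum from $t\kappa_{gh}/2$ has second moment $O(T)$. Let $\mathcal E$ be the event that the path stays in $\mathcal A$ and that $t<\tau_h$ whenever $f_{h,t+1}\ne0$. Since $\lambda'<\lambda''$, we have $R(\mathcal E^c)=O(1/T)$.

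On $\mathcal E$, the recursion gives $W_{h,t}=\sum_{s\le t}f_{h,s}\rho_h^{t-s}\xi_s+O(1/T)$. This remains true after date $\tau_h+K_T$, when $W_{h,t}=0$ and the sum is $O(L\bar\rho^{K_T})$. Thus, on $\mathcal E$, $\phi_{t+1}$ differs by $O(1/T)$ from

$$\phi_{t+1}^*=\rho_g^t+\sum_{s=1}^t\Big(\rho_g^{t-s}-\sum_hf_{h,s}\rho_h^{t-s}\Big)\xi_s.$$

Summing first over $t$ and using (A.2) gives $T^{-1}\sum_tE\phi_t^{*2}\to e_g(\lambda')/(1-\rho_g^2)$.

On every path, (A.4) gives $\phi_{t+1}^2/\omega(y_t)\le C(y_t^2+L^2)$. This includes the state $y_t=p^2$, where the ratio is $O(p^3)$. The fourth moments of $y_t$ and $\phi_t^*$ are bounded, so $\mathcal E^c$ contributes $o(1)$ to both averages. This proves (P5).

**Step 3: Moving probability between groups.**

Define a path law $P_\theta$ recursively. It is generated like $R$, except that the mean of the normal component of $y_t$ is increased by $\theta\phi_t^\theta/\omega(x_t)$, where

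$$\phi_t^\theta=v^\top x_t-D_{t-1}\sum_{h\ne g}q_{h,t-1}(\beta_g+\theta v-\beta_h)^\top x_t,\qquad D_t=\frac{dR}{dP_\theta}\Big|_{\mathcal F_t}.$$

There is no shift when $x_t=0$.

On a tame path, $D_{s-1}\le2$ implies $|\phi_s^\theta|\le B$ and $|\log(D_s/D_{s-1})|\le|\theta|B$. By induction and (A.1), $|D_t-1|\le|\theta|B$ on paths that are tame up to $t$. By (P3), on every path,

$$|\phi_t^\theta-\phi_t|\le|\theta|B.\tag{A.6}$$

Give the groups the path laws

$$\Phi_g=P_\theta-\theta\sum_{h\ne g}q_{h,T}R,\qquad\Phi_h=H_h+\theta\frac{\pi_g}{\pi_h}q_{h,T}R.$$

They have total mass one because $E_Rq_{h,T}=0$. By (P2)–(P4) and (A.1), their densities relative to $P_\theta$ and $H_h$, respectively, are $1+O(e^{-c_0T})$. They are therefore probability measures.

Let $\varphi$ be bounded and $\mathcal F_{t-1}$-measurable. By (P1) and (P2), $\int\varphi(y_t-\beta_h^\top x_t)\,d\Phi_h=0$ for each rival $h$. For group $g$,

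$$\int\varphi\,\{y_t-(\beta_g+\theta v)^\top x_t\}\,d\Phi_g=\theta E_{P_\theta}[\varphi(\phi_t^\theta-v^\top x_t)]+\theta\sum_{h\neq g}E_R[\varphi\,q_{h,t-1}(\beta_g+\theta v-\beta_h)^\top x_t].$$

This is zero by the definition of $\phi_t^\theta$. The errors are thus martingale differences, with slope $\beta_g+\theta v$ in group $g$ and slope $\beta_h$ in each rival group. The law of an observed path is exactly

$$\sum_h\pi_h\Phi_h=\pi_gP_\theta+\sum_{h\ne g}\pi_hH_h.\tag{A.7}$$

**Step 4: These laws belong to the class.**

Assumption 1 holds for large $N$ because $\eta_N\sqrt{NT}\to\infty$.

Each conditional error law is within a factor $1+O(e^{-c_0T})$ of its counterpart under $P_\theta$ or $H_h$. That counterpart is exactly $N(0,1)$ when $\|x_t\|>L$, by (P3). Otherwise its normal component has mean $O(pL+|\theta|B)$, and its atoms contribute at most $Cp(L+1)^2e^{(L+1)^2}$ to $\int x^2e^{x^2}$. Lemma 4 applies with $\delta=\sqrt p$ and gives the variance proxy $1+O(\sqrt p)$.

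The conditional variance is therefore at most $1+O(\sqrt p)$, and it is at least $(1-\sqrt p)\omega(x_t)$. Outside an event of probability $O(pT)$, $\omega(x_t)\ge1-2p$. Since $\sqrt p=o(\eta_N)$, Assumption 2 holds.

Assumption 3 is automatic in the autoregression. In Step 1, the regressors under $P_\theta$ or $H_h$ have Gaussian tails. They agree with an i.i.d. normal sequence having the group's covariance outside an event of probability $O(pT)$. Passing to $\Phi_h$ at most doubles the expectation of a nonnegative variable. Thus Assumption 3 holds there as well.

**Step 5: Local asymptotic normality.**

Tell the statistician which component on the right of (A.7) generated each unit. This can only reduce the minimax risk. Only the first component depends on $\theta$.

Let $I_t$ indicate that $y_t$ was drawn from the normal component, and put $\xi_t=I_t(y_t-m_g(x_t))$. The log-likelihood ratio of $\vartheta$ against zero is the sum, over the units in the first component, of

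$$\sum_t\left\{\frac{\theta\phi_t^\theta\xi_t}{\omega(x_t)}-\frac{\theta^2(\phi_t^\theta)^2I_t}{2\omega(x_t)^2}\right\}.$$

Under $R$, $\xi_t$ has conditional mean zero, and both $\xi_t^2$ and $I_t$ have conditional mean $\omega(x_t)$. By (A.6), replacing $\phi^\theta$ by $\phi$ changes the full log-likelihood ratio by $O(|\theta|B)=o(1)$ in $L^1$.

The unit-level variables $T^{-1/2}\sum_t\phi_t\xi_t/\omega(x_t)$ and $T^{-1}\sum_t\phi_t^2I_t/\omega(x_t)^2$ have fourth moments at most $B=o(N)$. Lyapunov's theorem, Chebyshev's inequality and (P5) now give LAN with information

$$\pi_gv^\top\Sigma_gv\;e_g(\lambda')=e_g(\lambda')/V.$$

By (K3), $\liminf\mathrm{Risk}_N\ge\mathcal R(e_g(\lambda'))$. Let $\lambda'$ increase to $\lambda$ in the autoregression, and to $\min(\lambda,\min_{h\ne g}\kappa_{gh})$ in the general model. Then $e_g(\lambda')\to e_g(\lambda)$, and Theorem 4 follows. ∎

**Proof of the last claim in Remark 5.2.** In Step 2, use the kernel $p\delta_0+(1-p)N(\rho_hy/(1-p),1)$ for all $|y|\le L$, including zero. Let $\tau$ be the first exit from $\mathcal A$. Use only the first line of the recursion for $W$, and apply (A.5) at every visit to zero.

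Then $|q_t|\le CLp^{-T-1}$, and $\Lambda_{h,T}\le e^{CL^2T}$ on $\{q_T\ne0\}$. Properties (P1)–(P5) hold with bounds $B=e^{O(L^3T)}$. When $\log N\ge TL^4$, such bounds are $N^{o(1)}$, so (A.1) and Steps 3–5 are unchanged. Now $\omega\ge1-p$ everywhere, so every conditional variance is $1+O(\sqrt p)$. ∎

## A.4 Auxiliary Lemmata

**Lemma 2** *If $X_t$ is $\mathcal F_{t+k}$-measurable and $E[X_t\mid\mathcal F_t]=0$, then $\|\sum_tX_t\|_{L^j}\le C_k(\sum_t\|X_t\|_{L^j}^2)^{1/2}$ for $j=2,4$.*

**Proof of Lemma 2.** Each residue class of dates modulo $k$ gives a martingale-difference sequence. Apply the Burkholder and Minkowski inequalities to each class. ∎

**Lemma 3** *$a_S(\rho_g)=\|a_S\|^2>0$, and $\|a_S\|^2\to(1-\rho_g^2)^{-1}\prod_{h\in S}b_{gh}$ as $K\to\infty$.*

**Proof of Lemma 3.** The inner product with $1/(1-\rho_gz)$ is evaluation at $\rho_g$, and $a_S$ is an orthogonal projection of that function. This gives the equality. Positivity holds because the choice $Q=1$ gives a function that is nonzero at $\rho_g$.

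The function $(1-z)^2/(1-\rho_gz)$ is outer, so its polynomial multiples are dense in $H^2$ by (K4). Multiplication by $A_S$ maps $H^2$ boundedly onto the functions vanishing at $\rho_h$ for $h\in S$. Hence $a_S$ converges to the projection on that subspace, whose squared norm is given by (K4). ∎

**Lemma 4** *Let $0<\delta\le1$. Let $Q$ be a probability measure with mean zero such that $Q\le(1+\delta)\{N(m,1)+\nu\}$, where $|m|\le\delta$ and $\int x^2e^{x^2}d\nu\le\delta$. Then $\int e^{sx}dQ\le e^{(1+C\delta)s^2/2}$ for all $s$.*

**Proof of Lemma 4.** Let $f(x)=e^x-1-x\ge0$, so that $\int e^{sx}dQ-1=\int f(sx)\,dQ$. Since $|sx|\le x^2+s^2/4$ and $ue^{u/2}\le e^u-1$ for $u\ge0$,

$$f(sx)\le\tfrac12s^2x^2e^{|sx|}\le x^2e^{x^2}(e^{s^2/2}-1).$$

The normal component contributes $e^{sm}(e^{s^2/2}-1)+f(sm)$, and $e^{sm}\le e^{\delta(1+s^2)/2}$. Therefore

$$\int f(sx)\,dQ\le(1+C\delta)\big(e^{(1+\delta)s^2/2}-1\big).$$

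Conclude with $b(e^u-1)\le e^{bu}-1$ for $b\ge1$ and $u\ge0$. ∎

## A.5 Known Results

**(K1)** (Abbasi-Yadkori, Pál, and Szepesvári, 2011, Theorem 1.) Let the $\epsilon_s$ be adapted and conditionally sub-Gaussian with variance proxy $\varsigma^2$, let the vectors $X_s$ be predictable, and let $\Gamma_t=\mathbb I+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-e^{-\gamma/2}$, for all $t$,

$$\Big\|\Gamma_t^{-1/2}\sum_{s\le t}X_s\epsilon_s\Big\|^2\le\varsigma^2(\gamma+\log\det\Gamma_t).$$

**(K2)** (Chen and Shao, 2004, Theorem 2.7.) Let centred variables $X_1,\dots,X_N$ have a dependency graph of degree at most $D$, with $\mathrm{Var}(\sum_iX_i)=1$. The Kolmogorov distance from their sum to $N(0,1)$ is at most $C_DN\max_iE|X_i|^3$.

**(K3)** (van der Vaart and Wellner, 1996, Theorem 3.11.5.) In a LAN sequence of experiments indexed by $\vartheta\in\mathbb R$, with information $I>0$, every estimator sequence satisfies

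$$\sup_{\Theta\text{ finite}}\liminf_N\max_{\vartheta\in\Theta}E_\vartheta\,\ell(\widehat\vartheta_N-\vartheta)\ge E\,\ell(Z/\sqrt I).$$

**(K4)** (Garnett, 2007, Chapter II.) The polynomial multiples of an outer function in $H^2$ are dense in $H^2$. The functions in $H^2$ that vanish at distinct points $\rho_h\in(-1,1)$, $h\in S$, form the subspace $\mathcal BH^2$, where $\mathcal B(z)=\prod_{h\in S}(z-\rho_h)/(1-\rho_hz)$. Multiplication by $\mathcal B$ is an isometry.

Consequently, the projection of $1/(1-\rho_gz)$ on $\mathcal BH^2$ is $\mathcal B(\rho_g)\mathcal B(z)/(1-\rho_gz)$, with squared norm $\mathcal B(\rho_g)^2/(1-\rho_g^2)$. This is also the squared distance from $1/(1-\rho_gz)$ to the orthogonal complement of $\mathcal BH^2$, which is spanned by the functions $1/(1-\rho_hz)$, $h\in S$.
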